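\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\D}{\mathcal D}
\newcommand{\Hel}{\mathsf H}
\newcommand{\eps}{\varepsilon}
\renewcommand{\theta}{\vartheta}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Id}{Id}
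\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rank}{rank}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hs}[1]{\lVert #1\rVert_{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Two-sided information bounds for stochastic evolution equations observed under noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the order of the Hellinger distance between two linear stochastic evolution equations observed in white noise. It is given by one integral over the resolvents of the two generators. The upper bound holds for all strongly continuous semigroups. Up to a constant it implies the bound of Pasemann and Rei\ss{}, which requires normal sectorial generators with a common domain. The matching lower bound holds when the resolvents are comparable to their adjoints and the observation operator is compatible with the generators. This covers normal operators, their bounded perturbations and advection-diffusion operators with arbitrarily small diffusivity. An example shows that the lower bound fails for general semigroups. We deduce a criterion for equivalence or singularity of the laws and a non-asymptotic Whittle formula. We also obtain the minimax rate for a transport parameter under vanishing diffusivity, where a gap had remained even for constant velocity fields.
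\end{abstract}

\section{Introduction}

How well can two linear stochastic dynamics be told apart from noisy data? Let $A_0,A_1$ generate strongly continuous semigroups on a separable real Hilbert space $H$. Under the law $\PP_j$, $j\in\{0,1\}$, we observe
\begin{equation}\label{EqModel}
dY_t=BX_t\,dt+\eps\,dV_t\quad\text{with}\quad dX_t=A_jX_t\,dt+dW_t,\quad X_0=0,\quad t\in[0,T].
\end{equation}
The cylindrical Brownian motions $V,W$ are independent, $B$ is a bounded operator and $\eps>0$. Upper bounds on the Hellinger distance $\Hel(\PP_0,\PP_1)$ limit the accuracy of any estimator of the generator. Lower bounds provide tests, from which estimators can be built.

For direct observation of $X$, equivalence of the laws is treated by \citet{Pes} and \citet{HR}, see \citet{Kan} for L\'evy noise. \citet{ATW} and \citet{ST} prove minimax lower bounds for parabolic equations under local measurements. The general theory for the noisy model \eqref{EqModel} is due to \citet{PR}. Their main result, Theorem 3.9 there, bounds $\Hel(\PP_0,\PP_1)$ from above by weighted Hilbert--Schmidt norms of $A_1-A_0$. The generators need not commute with each other. They must, however, be normal and sectorial with a common domain, and the weights involve only their real parts. No converse inequality is given.

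Our main result, Theorem \ref{ThmMain}, removes these assumptions and supplies the converse. For $B=\Id$ and contraction semigroups it reads as follows. With $z=T^{-1}+i\omega$ put
\[
\I=\frac T{2\pi}\sum_{j\ne k}\int_{\R}\big\lVert(\Id+\eps(z-A_j))^{-1}(A_1-A_0)(z-A_k)^{-1}(\Id+\eps(\bar z-A_k^*))^{-1}\big\rVert_{HS}^2\,d\omega .
\]
The resolvent identity gives this a meaning even if the domains differ. Then, with numerical constants $c,C>0$,
\begin{equation}\label{EqIntro}
c\,(1\wedge\Lambda^{-8}\I)\le \Hel^2(\PP_0,\PP_1)\le C\,(1\wedge\I).
\end{equation}
Here $\Lambda\in[1,\infty]$ compares the resolvents on the line with real part $\eps^{-1}+T^{-1}$ to their adjoints. It equals one for normal generators and is bounded for many non-normal ones (Example \ref{ExLambda}). It cannot be omitted (Example \ref{ExShift}). For normal generators with eigenbases we evaluate $\I$ explicitly. The bound of Pasemann and Rei\ss{} turns out to be sharp when the spectra lie in a fixed sector. In general it misses a saturation effect caused by the imaginary parts.

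As an application we estimate $\theta$ in $A_\theta=\nu\Delta+\theta\,u\cdot\nabla$ on the torus of dimension $d\le7$. The use of small diffusivity $\nu$ for inference goes back to \citet{GR}. For constant $u$ and $B=\Id$, \citet[Props.~5.4, 5.5]{PR} prove the lower bound
\begin{equation}\label{EqRate}
v=T^{-1/2}\eps^{d/4}\nu^{(d+2)/4}
\end{equation}
and attain it if $\nu\gtrsim\eps$. For smaller $\nu$ their upper bound is larger by at least the factor $(\eps/\nu)^{3d/20}$, and at the end of their Section 4 they ask how the lower bound can be attained. We show that \eqref{EqRate} is the minimax rate for all $\nu,\eps\in(0,1]$ and $T\ge1$. This holds for every smooth incompressible field $u\ne0$, although for non-constant $u$ the generators are neither normal nor commuting. For constant $u$ and $B=(\Id-\Delta)^{-\beta}$, their lower bound is attainable exactly when $T^{1+\beta}\nu^\beta\gtrsim\eps$.

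From \citet{PR} we take the symmetric normalisation of the covariance difference, its splitting into two terms, and the comparison of $B$ with operators adapted to each generator. In place of their functional calculus we whiten the data with a constant-gain observer in the sense of \citet{Lue}. The main new point for the converse is that the two terms cannot cancel. We prove this by a dilation in time and Hardy's inequality.

Section \ref{SecGauss} contains the facts on Gaussian measures that we need. Section \ref{SecSEE} establishes the two-sided bound, and Section \ref{SecEx} discusses examples. Minimax rates are derived in Section \ref{SecPar}. Notation is listed in Appendix \ref{SecNot}, and two longer proofs are given in Appendix \ref{SecProofs}.

\section{Distances between cylindrical Gaussian measures}\label{SecGauss}

Write $\rho=1-\Hel^2/2$ for the Hellinger affinity. The first lemma is classical in substance. See \citet{BU} and \citet{DMR} for two-sided bounds in total variation, and \citet[Prop.~2.3]{PR} for an upper bound in terms of the operator $Z$.

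\begin{lemma}\label{LemGauss}
Let $\PP_j=\mathcal N_{cyl}(0,Q_j)$ with bounded and boundedly invertible $Q_j$, and put $Z=Q_0^{-1/2}(Q_1-Q_0)Q_1^{-1/2}$. The laws are equivalent if $\hs Z<\infty$ and singular otherwise. Moreover:
\begin{enumerate}
\item[(a)] $\frac1{10}(1\wedge\hs Z^2)\le\Hel^2(\PP_0,\PP_1)\le\frac18\hs Z^2$;
\item[(b)] $-\log\rho(\PP_0,\PP_1)\ge\hs Z^2/(16+4\norm Z^2)$;
\item[(c)] if $\hs Z\le\frac12$, then $\PP_1(E)^2\le2\PP_0(E)$ for all events $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $R=Q_0^{-1/2}Q_1Q_0^{-1/2}$ we have $ZZ^*=(R-\Id)^2R^{-1}$. So $Z$ is Hilbert--Schmidt if and only if $R-\Id$ is, and the dichotomy is the Feldman--H\'ajek theorem. In the Hilbert--Schmidt case an eigenbasis of $R$, with eigenvalues $r_k$, turns the laws into $\bigotimes_k\mathcal N(0,1)$ and $\bigotimes_k\mathcal N(0,r_k)$. With $\sigma_k^2=(r_k-1)^2/r_k$ this gives $\rho=\prod_k(1+\sigma_k^2/4)^{-1/4}$. Hence
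\[
\exp(-\hs Z^2/16)\le\rho\le(1+\hs Z^2/4)^{-1/4}.
\]
Part (a) follows because $x\mapsto2-2(1+x/4)^{-1/4}$ is increasing, concave and larger than $1/10$ at $x=1$. For (b) use $\log(1+x)\ge x/(1+x)$. In (c) we have $r_k\le2$, so $\sum_k(r_k-1)^2\le1/2$ and $\E_0[(d\PP_1/d\PP_0)^2]=\prod_k(1-(r_k-1)^2)^{-1/2}\le2$. The Cauchy--Schwarz inequality concludes.
\end{proof}

The next lemma lets us replace $B$ by a different operator on each side of $Z$.

\begin{lemma}\label{LemMono}
For bounded operators $C_0,C_1\succcurlyeq0$ and $K_0,K_1$ put
\[
Z(K_0,K_1)=(\Id+K_0C_0K_0^*)^{-1/2}K_0(C_1-C_0)K_1^*(\Id+K_1C_1K_1^*)^{-1/2}.
\]
If $b\ge1$ and $\norm{K_j'x}\le b\norm{K_jx}$ for all $x$ and $j$, then $\hs{Z(K_0',K_1')}\le b^2\hs{Z(K_0,K_1)}$.
\end{lemma}

\begin{proof}
Write $K_j'=\Gamma_jK_j$ with $\norm{\Gamma_j}\le b$, see \eqref{EqDouglas}. Then $Z(K_0',K_1')=L_0Z(K_0,K_1)L_1^*$ with
\[
L_j=(\Id+K_j'C_jK_j'^*)^{-1/2}\Gamma_j(\Id+K_jC_jK_j^*)^{1/2}.
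\]
From $\Gamma_j(\Id+K_jC_jK_j^*)\Gamma_j^*\preccurlyeq b^2(\Id+K_j'C_jK_j'^*)$ we get $\norm{L_j}\le b$.
\end{proof}

\section{Resolvent bounds for evolution equations under noise}\label{SecSEE}

In \eqref{EqModel}, $X$ is the cylindrical mild solution. By the stochastic Fubini theorem and It\^o's isometry, as in \citet[Lemma 3.2]{PR}, we have $\PP_j=\mathcal N_{cyl}(0,Q_j)$ on $L^2([0,T];H)$ with
\[
Q_j=\eps^2\Id+BC_jB^*,\qquad C_j=S_jS_j^*,\qquad S_jf(t)=\int_0^te^{(t-s)A_j}f(s)\,ds .
\]
The operator of Lemma \ref{LemGauss} is thus $Z=Z(B/\eps,B/\eps)$. Put
\[
\mu=\max_{j}\sup_{0\le t\le T}\norm{e^{tA_j}},\qquad\tau=\frac{1+\log\mu}T,\qquad z=\tau+i\omega,\quad\omega\in\R .
\]
For contraction semigroups $\mu=1$ and $\tau=T^{-1}$. We compare $B$ with operators $B_0,B_1$ of the following kind.

\begin{assumption}\label{AssB}
For $j\in\{0,1\}$ the operator $B_j\succcurlyeq0$ is bounded and satisfies one of the following:
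\begin{enumerate}
\item[(i)] $B_j$ commutes with $e^{tA_j}$ for all $t\ge0$;
\item[(ii)] $\mu=1$ and $\norm{B_je^{tA_j}x}\le\norm{B_jx}$ for all $t\ge0$, $x\in H$.
\end{enumerate}
\end{assumption}

This is in force throughout. It does not restrict the generators, because $B_j=\norm B\Id$ is always allowed. With $K_j=B_j/\eps$ we have for all $t\ge0$
\begin{equation}\label{EqGrowth}
\norm{e^{tA_j}}\vee\norm{e^{t(A_j-K_j)}}\le\mu e^{(\tau-1/T)t},\qquad\norm{K_je^{t(A_j-K_j)}x}\le\mu e^{(\tau-1/T)t}\norm{K_jx}.
\end{equation}
Indeed, $\norm{e^{tA_j}}\le\mu^{1+t/T}$, and in case (i) $e^{t(A_j-K_j)}=e^{tA_j}e^{-tK_j}$. In case (ii) use Trotter's product formula \citep[Cor.~III.5.8]{EN}, in which every factor contracts both $\norm\cdot$ and $\norm{K_j\cdot}$.

\begin{definition}\label{DefI}
Define the bounded operators, all depending on $\omega$,
\[
G_j=(z-A_j)^{-1},\quad M_j=K_j(z-A_j+K_j)^{-1},\quad N_j=\Id-M_j,\quad E_j=N_jK_j(G_1-G_0),
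\]
and set
\[
\I=\I_{01}+\I_{10},\qquad\I_{jk}=\frac T{2\pi}\int_\R\hs{E_jM_k^*}^2\,d\omega\in[0,\infty].
\]
\end{definition}

The resolvent identity gives $N_j=(\Id+K_jG_j)^{-1}$ and $N_jK_jG_j=M_j$. If $\dom(A_0)=\dom(A_1)$, then $E_j=M_j(A_1-A_0)G_k$ for $k\ne j$, which is the form used in the introduction.

By Lemma \ref{LemMono} it suffices to compare $\I$ with the Hilbert--Schmidt norm of $\tilde Z:=Z(K_0,K_1)$. Both quantities, and all our assumptions, are invariant under the time change $(T,A_j,K_j)\mapsto(1,TA_j,TK_j)$. \emph{In all proofs for this section we therefore take $T=1$.} Implicit constants in these proofs depend only on $\mu$, unless stated otherwise.

\subsection{The upper bound}

\begin{proposition}\label{PropUpper}
We have $\hs{\tilde Z}^2\le32e^4\mu^6\,\I$.
\end{proposition}

\begin{proof}
Let $\mathbf M_j$ be the causal convolution on $L^2([0,1];H)$ with kernel $m_j(t)=K_je^{t(A_j-K_j)}$. Put $\mathbf N_j=\Id-\mathbf M_j$ and $\mathbf E_j=\mathbf N_jK_j(S_1-S_0)$. Duhamel's formula gives $K_jS_j-\mathbf M_j=\mathbf M_jK_jS_j=K_jS_j\mathbf M_j$. So $\mathbf N_j=(\Id+K_jS_j)^{-1}$ and $\mathbf N_jK_jS_j=\mathbf M_j$. Since $\mathbf N_j^*+\mathbf M_j^*=\Id$,
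\begin{equation}\label{EqWhite}
\mathbf N_j(\Id+K_jC_jK_j)\mathbf N_j^*=\mathbf N_j\mathbf N_j^*+\mathbf M_j\mathbf M_j^*\succcurlyeq\tfrac12\Id .
\end{equation}
This means $\norm{(\Id+K_jC_jK_j)^{-1/2}\mathbf N_j^{-1}}\le\sqrt2$. With
\begin{equation}\label{EqSplit}
C_1-C_0=(S_1-S_0)S_1^*+S_0(S_1-S_0)^*
\end{equation}
we obtain
\begin{equation}\label{EqTwoTerms}
\hs{\tilde Z}\le2\hs{\mathbf E_0\mathbf M_1^*}+2\hs{\mathbf E_1\mathbf M_0^*}.
\end{equation}

The operator $\mathbf E_0$ is a causal convolution. Its kernel $e_0(t)$ is defined for all $t\ge0$, and we extend it by zero to $t<0$. By \eqref{EqGrowth}, $e^{-\tau t}\norm{e_0(t)}$ and $e^{-\tau t}\norm{m_1(t)}$ decay exponentially. The Laplace transforms of $e_0$ and $m_1$ at $z$ are $E_0$ and $M_1$. The kernel of $\mathbf E_0\mathbf M_1^*$ at the point $(s+h,s)$ is
\[
k_s(h)=\int_0^se_0(h+t)m_1(t)^*\,dt .
\]
We compare it with
\[
F_s(h)=\int_s^\infty e^{-\tau(h+2t)}e_0(h+t)m_1(t)^*\,dt,\qquad h\in\R,\ s\ge0 .
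\]
The Fourier transform of $F_0$ is $E_0M_1^*$, so $\norm{F_0}_{L^2(\R;HS)}^2=\I_{01}$. By \eqref{EqGrowth} and \eqref{EqDouglas}, $K_1e^{s(A_1-K_1)}=\Gamma_sK_1$ with $\norm{\Gamma_s}\le\mu e^{\tau s}$. Hence $m_1(s+t)=\Gamma_sm_1(t)$, and
\[
F_s(h)=e^{-\tau s}F_0(h+s)\Gamma_s^*,\qquad\norm{F_s}_{L^2(\R;HS)}\le\mu\,\I_{01}^{1/2}.
\]
Integration by parts in $t$ gives
\[
k_s(h)=e^{\tau h}\Big(F_0(h)-e^{2\tau s}F_s(h)+2\tau\int_0^se^{2\tau t}F_t(h)\,dt\Big).
\]
For $s\in[0,1]$ the norm of $k_s$ in $L^2([-s,1-s];HS)$ is therefore at most
\[
2e^{\tau(1+s)}\mu\,\I_{01}^{1/2}\le2e^2\mu^3\I_{01}^{1/2}.
\]
Integrating its square over $s$ yields $\hs{\mathbf E_0\mathbf M_1^*}\le2e^2\mu^3\I_{01}^{1/2}$. Exchange the indices and insert both bounds into \eqref{EqTwoTerms}.
\end{proof}

\subsection{The lower bound}

\begin{assumption}\label{AssN}
For $j\in\{0,1\}$, case (i) of Assumption \ref{AssB} holds and $\dom(A_j)=\dom(A_j^*)=:\D_j$. There is $\Lambda\ge1$ such that
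\[
\Lambda^{-1}\norm{M_jx}\le\norm{M_j^*x}\le\Lambda\norm{M_jx}\qquad\text{for all }x\in H,\ \omega\in\R,\ j\in\{0,1\}.
\]
\end{assumption}

No relation between $\D_0$ and $\D_1$ is required. By \eqref{EqDouglas}, the assumption gives for each $\omega$
\begin{equation}\label{EqSwap}
M_j=M_j^*\Gamma_j,\qquad M_j^*=M_j\Gamma_j',\qquad\norm{\Gamma_j}\vee\norm{\Gamma_j'}\le\Lambda .
\end{equation}
Commutativity also gives $\norm{M_j}\le\mu$, because
\[
\abs{\ip{M_jx}y}\le\mu\int_0^\infty\norm{K_j^{1/2}e^{-tK_j/2}x}\,\norm{K_j^{1/2}e^{-tK_j/2}y}\,dt\le\mu\norm x\norm y .
\]

The graph norms of $A_j$ and $A_j^*$ on $\D_j$ are equivalent by the closed graph theorem. We interpret $A_1-A_0$ and $A_1^*-A_0^*$ as the bounded forms on $\D_1\times\D_0$ given by
\[
\ip{Dy}x=\ip{A_1y}x-\ip y{A_0^*x},\qquad\ip{D^\dagger y}x=\ip{A_1^*y}x-\ip y{A_0x}.
\]
Products and Hilbert--Schmidt norms of forms are explained in Appendix \ref{SecNot}. For $x,y\in H$ we have $M_0^*x=G_0^*K_0N_0^*x$, whence
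\[
\ip{DG_1y}{M_0^*x}=\ip{G_1y}{(\bar z-A_0^*)M_0^*x}-\ip y{M_0^*x}=\ip{E_0y}x .
\]
Together with the same calculation for $D^\dagger$, this shows
\begin{equation}\label{EqForms}
M_0DG_1M_1^*=E_0M_1^*,\qquad M_0G_0^*D^\dagger M_1^*=M_0E_1^* .
\end{equation}

The first step passes from the finite time interval to the resolvents.

\begin{proposition}\label{PropLocal}
Under Assumption \ref{AssN}, with $C_\mu$ depending only on $\mu$,
\[
T\int_\R\hs{M_0^*(DG_1+G_0^*D^\dagger)M_1}^2\,d\omega\le C_\mu\Lambda^4\hs{\tilde Z}^2 .
\]
\end{proposition}

\begin{proof}
See Appendix \ref{SecProofLocal}.
\end{proof}

Compared with \eqref{EqForms}, the adjoints of $M_0,M_1$ have changed places. Now only $A_0^*$ acts from the left and only $A_1$ from the right. In this order the two summands cannot cancel.

\begin{proposition}\label{PropSep}
Under Assumption \ref{AssN}, with $C_\mu$ depending only on $\mu$,
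\[
\int_\R\big(\hs{M_0^*DG_1M_1}^2+\hs{M_0^*G_0^*D^\dagger M_1}^2\big)\,d\omega\le C_\mu\int_\R\hs{M_0^*(DG_1+G_0^*D^\dagger)M_1}^2\,d\omega .
\]
\end{proposition}

\begin{proof}
For $t\ge0$ put
\[
P_j(t)=e^{t(A_j-\tau)},\qquad\tilde P_j(t)=P_j(t)e^{-tK_j},\qquad\Phi_j(t)=P_j(t)-\tilde P_j(t).
\]
For fixed $j$ these operators commute. Their norms on $H$ and on $\D_j$ are at most $\mu e^{-t}$. The Fourier transforms of $K_j\tilde P_j$ and $\Phi_j$, extended by zero, are $M_j$ and $G_jM_j$. Hence $M_0^*DG_1M_1$ is the Fourier transform of
\[
F(h)=\int_{0\vee(-h)}^\infty\tilde P_0(t)^*K_0D\,\Phi_1(t+h)\,dt .
\]
Put $\Xi=\int_0^\infty\tilde P_0(t)^*K_0DP_1(t)\,dt$ and $\Upsilon=F(0)$. From $\Phi_1(t+h)=P_1(t)\Phi_1(h)+\Phi_1(t)\tilde P_1(h)$ and the semigroup property we get
\begin{equation}\label{EqF}
F(h)=\Xi\Phi_1(h)+\Upsilon\tilde P_1(h),\qquad F(-h)=\tilde P_0(h)^*\Upsilon,\qquad h\ge0 .
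\end{equation}
Likewise, $M_0^*G_0^*D^\dagger M_1$ is the Fourier transform of a function $F^\dagger$. The function $h\mapsto F^\dagger(-h)^*$ has the same structure as $F$, with the indices exchanged. In particular $F^\dagger(h)=F^\dagger(0)\tilde P_1(h)$ for $h\ge0$.

Let $\Sigma=F+F^\dagger$, and write $\norm\cdot_\pm$ for the norm in $L^2(\R_\pm;HS)$. We show
\begin{equation}\label{EqHalf}
\norm F_+\lesssim\norm\Sigma_+ .
\end{equation}
For $h\ge0$, $\Sigma(h)$ is the sum of $\Xi P_1(h)$ and a fixed form multiplied by $\tilde P_1(h)$. Therefore
\[
\Sigma(2h)-\Sigma(h)\tilde P_1(h)=\Xi P_1(2h)(\Id-e^{-hK_1}).
\]
Multiplication by $\Id+e^{-hK_1}$ turns the right-hand side into $\Xi\Phi_1(2h)$. It follows that
\begin{equation}\label{EqDil}
\norm{\Xi\Phi_1}_+\le(2+2\sqrt2\mu)\norm\Sigma_+ .
\end{equation}

Next, inserting $\Phi_1(t)=\int_0^tP_1(t-s)K_1\tilde P_1(s)\,ds$ into $F(0)$ gives
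\[
\Upsilon=\int_0^\infty\tilde P_0(s)^*\,\Xi K_1\tilde P_1(s)\,ds .
\]
We have $sK_1\tilde P_1(s)=\Phi_1(s)g(sK_1)$ for the function $g(x)=x/(e^x-1)$, which takes values in $[0,1]$ for $x\ge0$. Thus
\[
\hs{\Upsilon\tilde P_1(h)}\le\mu\int_h^\infty\hs{\Xi K_1\tilde P_1(s)}\,ds\le\mu\int_h^\infty\hs{\Xi\Phi_1(s)}\,\frac{ds}s .
\]
By Hardy's inequality the map $f\mapsto\int_\cdot^\infty f(s)s^{-1}ds$ has norm $2$ on $L^2(\R_+)$. So $\norm{\Upsilon\tilde P_1}_+\le2\mu\norm{\Xi\Phi_1}_+$. With \eqref{EqF} and \eqref{EqDil} this proves \eqref{EqHalf}.

By symmetry $\norm{F^\dagger}_-\lesssim\norm\Sigma_-$. The identity $F+F^\dagger=\Sigma$ then bounds $\norm F_-$ and $\norm{F^\dagger}_+$ as well, and Plancherel's theorem gives the claim. All inequalities hold in $[0,\infty]$, so no finiteness was presupposed.
\end{proof}

\subsection{The two-sided bound}

\begin{theorem}\label{ThmMain}
Let $A_0,A_1$ generate strongly continuous semigroups, let $\eps,T>0$ and grant Assumption \ref{AssB}.
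\begin{enumerate}
\item[(a)] If $\norm{Bx}\le\norm{B_jx}$ for all $x$ and $j$, then
\[
\Hel^2(\PP_0,\PP_1)\le\tfrac18\hs Z^2\le4e^4\mu^6\,\I .
\]
\item[(b)] If Assumption \ref{AssN} holds and $\norm{B_jx}\le b\norm{Bx}$ for some $b\ge1$ and all $x$ and $j$, then, with $c_\mu>0$ depending only on $\mu$,
\[
\hs Z^2\ge c_\mu b^{-4}\Lambda^{-8}\,\I,\qquad\Hel^2(\PP_0,\PP_1)\ge\tfrac1{10}\big(1\wedge c_\mu b^{-4}\Lambda^{-8}\,\I\big).
\]
\end{enumerate}
If the hypotheses of both parts hold, then $\Hel^2(\PP_0,\PP_1)\sim1\wedge\I$ with constants depending only on $\mu,b,\Lambda$. The laws are then equivalent if $\I<\infty$ and singular if $\I=\infty$.
\end{theorem}

\begin{proof}
In (a), Lemma \ref{LemMono} gives $\hs Z\le\hs{\tilde Z}$, and Proposition \ref{PropUpper} applies. In (b), we use \eqref{EqForms} and \eqref{EqSwap}, then Propositions \ref{PropSep} and \ref{PropLocal}, and finally Lemma \ref{LemMono}:
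\[
\I\le\frac{\Lambda^4}{2\pi}\int_\R\big(\hs{M_0^*DG_1M_1}^2+\hs{M_0^*G_0^*D^\dagger M_1}^2\big)\,d\omega\lesssim\Lambda^8\hs{\tilde Z}^2\le b^4\Lambda^8\hs Z^2 .
\]
The remaining assertions follow from Lemma \ref{LemGauss}.
\end{proof}

\begin{remark}\label{RemPR}\
\begin{enumerate}
\item[(a)] In the setting of \citet[Thm.~3.9]{PR} take for $B_j$ their operators $\bar B_j$. Put $r_j=\tau-\Re A_j$ and $\Psi_j=K_j(K_j+r_j)^{-1}$. Normality gives $M_j^*M_j\preccurlyeq\Psi_j^2$ and $\frac1{2\pi}\int G_jG_j^*\,d\omega=\frac12r_j^{-1}$. Hence
\begin{equation}\label{EqPR}
\I\le\frac T2\sum_{j\ne k}\hs{\Psi_j(A_1-A_0)r_k^{-1/2}\Psi_k}^2 .
\end{equation}
We have $\Psi_j^2\preccurlyeq(\Id+\eps^2r_j^2\bar B_j^{-2})^{-1}$. For contractions the right-hand side of \eqref{EqPR} is thus at most twice their bound. For $\mu>1$ it is at most their first bound times a factor depending on $\mu$.
\item[(b)] As $\eps\downarrow0$, $\Hel(\PP_0,\PP_1)$ converges to its value at $\eps=0$, by data processing and weak lower semicontinuity. The Hellinger bounds therefore extend to $\eps=0$, with $\liminf_{\eps\downarrow0}$ in part (a) of the theorem and $\limsup_{\eps\downarrow0}$ in part (b).
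\end{enumerate}
\end{remark}

Up to normalisation, $f_j=\eps^2\Id+BG_jG_j^*B^*$ is the spectral density of the stationary model with generator $A_j-\tau$. We obtain an analogue of the information formula of \citet{Whi} that is valid, up to constants, for every $T$ and in every dimension.

\begin{corollary}
Under the hypotheses of both parts of Theorem \ref{ThmMain}, with constants depending only on $\mu,b,\Lambda$,
\[
\Hel^2(\PP_0,\PP_1)\sim1\wedge T\int_\R\hs{f_0^{-1/2}(f_1-f_0)f_1^{-1/2}}^2\,d\omega .
\]
\end{corollary}

\begin{proof}
Apply Lemma \ref{LemMono} with $G_jG_j^*$ in place of $C_j$. As in \eqref{EqWhite}, the operator $N_j(\Id+K_jG_jG_j^*K_j)N_j^*=N_jN_j^*+M_jM_j^*$ lies between $\frac12\Id$ and $5\mu^2\Id$. So the integrand is of order $\hs{E_0M_1^*+M_0E_1^*}^2$. Its integral is at most of order $\I$ by the triangle inequality. It is at least of that order by \eqref{EqForms}, \eqref{EqSwap} and Proposition \ref{PropSep}.
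\end{proof}

\section{Examples of generators}\label{SecEx}

\subsection{Normal generators}

If each $A_j$ is normal and $B_j$ commutes with its semigroup, then $M_j$ is normal and Assumption \ref{AssN} holds with $\Lambda=1$.

\begin{corollary}\label{CorNormal}
Let $A_0,A_1$ be normal generators of contraction semigroups, and let $\norm{Bx}\le\norm{B_jx}\le b\norm{Bx}$. Suppose that $\mathcal E_j$ is an orthonormal basis of joint eigenvectors of $A_j$ and $K_j$. For $(e_0,e_1)\in\mathcal E_0\times\mathcal E_1$ write $A_je_j=\lambda_je_j$, $K_je_j=\kappa_je_j$ and
\[
r_j=T^{-1}+\abs{\Re\lambda_j},\qquad m_j=r_j+\kappa_j,\qquad s=\abs{\Im(\lambda_1-\lambda_0)} .
\]
Then, with constants depending only on $b$,
\begin{equation}\label{EqNormal}
\hs Z^2\sim T\sum_{e_0,e_1}\abs{\ip{e_1}{e_0}}^2\abs{\lambda_1-\lambda_0}^2\kappa_0^2\kappa_1^2\Big(\frac1{r_1m_1^2(s^2+m_0^2)}+\frac1{r_0m_0^2(s^2+m_1^2)}\Big).
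\end{equation}
\end{corollary}

\begin{proof}
Call the two fractions $q_{01}$ and $q_{10}$. The matrix entries of $E_jM_k^*$ show that $\I$ equals the right-hand side with $q_{jk}$ replaced by $J_{jk}$, where
\[
J_{01}=\frac1{2\pi}\int_\R\frac{d\omega}{((\omega-s)^2+m_0^2)(\omega^2+r_1^2)(\omega^2+m_1^2)}
\]
and $J_{10}$ is defined symmetrically. Put $\alpha=m_0+r_1$ and $\gamma=m_0+m_1$. Partial fractions and the convolution rule for Cauchy densities give
\[
J_{01}=\frac{m_0s^2+\alpha\gamma(\gamma+r_1)}{2m_0r_1m_1(m_1+r_1)(s^2+\alpha^2)(s^2+\gamma^2)}\sim\frac{m_0(s^2+\gamma^2)+r_1\gamma^2}{m_0r_1m_1^2(s^2+\alpha^2)(s^2+\gamma^2)} .
\]
If $r_1\le m_0$, this is of order $q_{01}$. Otherwise $r_0\le m_0<r_1\le m_1$. Then $J_{10}\sim q_{10}$ by the first case, $q_{01}\le q_{10}$, and $J_{01}\lesssim q_{01}+(m_0\alpha^2(s^2+\gamma^2))^{-1}\le2q_{10}$. By symmetry, $J_{01}+J_{10}\sim q_{01}+q_{10}$ in all cases. Apply Theorem \ref{ThmMain}.
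\end{proof}

The bound \eqref{EqPR} corresponds to setting $s=0$ in the two denominators of \eqref{EqNormal}. Suppose that all eigenvalues satisfy $\abs{\Im\lambda_j}\le Cr_j$. If, say, $r_0\le r_1$, then $s\le2Cm_1$, and the larger of the two resulting fractions is of order $q_{10}$. So the bound of Pasemann and Rei\ss{} is sharp for spectra in a fixed sector. For pairs with $s\gg m_0+m_1$ it is too large by an unbounded factor.

\subsection{Non-normal generators}

\begin{example}\label{ExLambda}
Let $B=B_j=\Id$ and $\mu=1$, and let $A=A_j$ satisfy $\dom(A)=\dom(A^*)$. Then $M_j=\eps^{-1}(w-A)^{-1}$ with $w=z+\eps^{-1}$. By duality, the condition in Assumption \ref{AssN} says that $\norm{(w-A)x}$ and $\norm{(w-A)^*x}$ agree up to the factor $\Lambda$.
\begin{enumerate}
\item[(a)] Let $A=A'+L$ with $A'$ normal and dissipative and $L$ bounded. Both resolvents at $w$ have norm at most $\eps$, so we may take $\Lambda=(1+\eps\norm L)^2$. This covers wave equations with bounded space-dependent damping.
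\item[(b)] If the semigroup is analytic, both norms are of order $\abs w\norm x+\norm{Ax}$ for $\Re w\ge1$. So $\Lambda$ is bounded uniformly in $\eps\le1$ and $T$. This covers dissipative second-order uniformly elliptic operators with smooth coefficients on smooth bounded domains under Dirichlet conditions.
\item[(c)] Suppose $\big|\norm{Ax}^2-\norm{A^*x}^2\big|\le2\gamma\abs{\Re\ip{Ax}x}$ on $\dom(A)$. The two squared norms differ by $\norm{Ax}^2-\norm{A^*x}^2$, and each is at least $2\eps^{-1}\abs{\Re\ip{Ax}x}$. So we may take $\Lambda^2=1+\eps\gamma$, whatever the sector angle.
\end{enumerate}
\end{example}

\begin{example}\label{ExShift}
The lower bound in \eqref{EqIntro} is false without the factor $\Lambda^{-8}$. Let $\eps=T=1$ and $B=B_j=\Id$, and let $e^{tA_0}$ be the right shift on $L^2(\R_+)$. For $\ell\in(0,1]$ let $\Pi$ project onto $\phi=\ell^{-1/2}\mathbf 1_{[0,\ell]}$. Put $O=\Id-2\Pi$ and $A_1=OA_0O$.

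Since $e^{sA_0^*}\phi=0$ for $s\ge\ell$, the kernel of $C_0$ maps $\phi$ to vectors of norm at most $\ell$. Hence $\hs Z\le\hs{OC_0O-C_0}\le4\hs{C_0\Pi}\le4\ell$, and $\Hel^2\le2\ell^2$.

On the other hand, $\norm{N_0^{-1}}\le2$ yields
\[
\hs{E_0M_1^*}\ge\hs{(G_0\Pi-\Pi G_0)M_0^*}\ge\norm{(\Id-\Pi)G_0\phi}\,\norm{M_0\phi}.
\]
For $x>\ell$ we have $G_0\phi(x)=e^{-zx}\ell^{-1/2}\int_0^\ell e^{zy}dy$, and $M_0\phi$ is given by the same formula with $z+1$ in place of $z$. For $\abs\omega\le1/\ell$ both factors are therefore at least of order $\ell^{1/2}$. Thus $\I\gtrsim\ell$, and $\Hel^2/(1\wedge\I)\to0$ as $\ell\to0$.
\end{example}

\section{Minimax rates for a transport parameter}\label{SecPar}

Let $\Theta$ be a fixed compact interval of positive length. For a family $(A_\theta)_{\theta\in\Theta}$ in \eqref{EqModel} consider the minimax risk
\[
\mathcal R=\inf_{\hat\theta}\sup_{\theta\in\Theta}\E_\theta[(\hat\theta-\theta)^2]^{1/2}.
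\]
We write $Z$, $\rho$ and $\I$ for the quantities belonging to a pair $\theta_0,\theta_1\in\Theta$, and $\delta=\theta_1-\theta_0$. The passage from affinities to an estimator follows \citet{LeC} and \citet{Bir}.

\begin{lemma}\label{LemEst}
Let $v\in(0,1]$ and $a,L>0$. Suppose that for all pairs, with $x=\abs\delta/v$,
\[
\hs Z\le Lx,\qquad\text{and}\qquad-\log\rho\ge x^a/L\quad\text{if }x\ge1 .
\]
Then $\mathcal R\sim v$ with constants depending only on $a,L,\Theta$. The rate is attained by maximising the likelihood over a grid in $\Theta$ of mesh $v/(2L)$.
\end{lemma}

\begin{proof}
Two parameters at distance $(v/L)\wedge\abs\Theta$ have $\Hel^2\le1/8$. So $\mathcal R\gtrsim v$ by the two-point bound \citep[Thm.~2.2]{Tsy}.

All laws are equivalent, so the grid estimator $\hat\theta$ is well defined. Given $\theta$, pick a grid point $\theta'$ within distance $v/(2L)$. For any grid point $\theta''$, Markov's inequality for the square root of the likelihood ratio gives $\PP_{\theta'}(\hat\theta=\theta'')\le\rho(\PP_{\theta'},\PP_{\theta''})$. Lemma \ref{LemGauss}(c) then gives
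\[
\E_\theta[(\hat\theta-\theta')^2]\le\sum_{\theta''}(\theta''-\theta')^2\big(2\rho(\PP_{\theta'},\PP_{\theta''})\big)^{1/2}\lesssim v^2 .\qedhere
\]
\end{proof}

\subsection{Incompressible flows}

Let $H=L^2(\T^d)$ with $\T^d=\R^d/\Z^d$ and $d\le7$. Fix a smooth divergence-free vector field $u\ne0$ and consider
\begin{equation}\label{EqFlow}
A_\theta=\nu\Delta+\theta\partial_u,\qquad\partial_u=u\cdot\nabla,\qquad B=\Id,\qquad\nu,\eps\in(0,1].
\end{equation}
Implicit constants may now depend on $d,u,\Theta$, but not on $\nu,\eps,T$. Put $n=(\eps\nu)^{-d/2}\ge1$.

\begin{proposition}\label{PropFlow}
For all $T\ge\eps$ and $\theta_0,\theta_1\in\Theta$,
\[
Tn\Big(\frac{\delta^2}\nu\wedge\frac1\eps\Big)\lesssim\hs Z^2\lesssim Tn\frac{\delta^2}\nu,\qquad\norm Z\lesssim\frac T\eps\wedge\frac{\abs\delta T^{1/2}}{\nu^{1/2}}\wedge\frac{\abs\delta}\nu .
\]
\end{proposition}

\begin{proof}
See Appendix \ref{SecProofFlow}.
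\end{proof}

\begin{theorem}\label{ThmFlow}
In the model \eqref{EqFlow}, uniformly over $\nu,\eps\in(0,1]$ and $T\ge1$,
\[
\mathcal R\sim T^{-1/2}\eps^{d/4}\nu^{(d+2)/4}.
\]
\end{theorem}

\begin{proof}
Call the right-hand side $v$, so that $x^2=\delta^2/v^2=Tn\delta^2/\nu$. Proposition \ref{PropFlow} gives $\hs Z\lesssim x$.

Restricting the data to a shorter interval $[0,T']$ can only increase the affinity. For $T'=(\eps\vee\nu\delta^{-2})\wedge T$, Proposition \ref{PropFlow} gives $\norm Z\lesssim1$ and $\hs Z^2\gtrsim n\wedge x^2$. For $T'=T$ it gives $\norm Z\lesssim\nu^{-1}$ and $\hs Z^2\gtrsim\nu x^2$, because $\delta$ is bounded. By Lemma \ref{LemGauss}(b) and $\nu\ge n^{-2}$,
\[
-\log\rho\gtrsim(n\wedge x^2)\vee n^{-6}x^2\ge x^{2/7}\qquad\text{for }x\ge1 .
\]
Now apply Lemma \ref{LemEst}.
\end{proof}

\subsection{Spatially correlated noise}

Now let $u\ne0$ be constant, $B=(\Id-\Delta)^{-\beta}$ with $\beta\ge0$, and $d<p:=8+8\beta$. Since $B$ commutes with $A_\theta$, it may equally be placed in front of $dW$. This is the model of \citet[Prop.~5.4]{PR}, whose lower bound is
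\[
v=T^{-1/2}\nu^{(d+2+2\beta)/(4+4\beta)}\eps^{d/(4+4\beta)}.
\]

\begin{proposition}\label{PropBeta}
Let $\nu,\eps\in(0,1]$, $T\ge1$ and $\gamma=(T^{1+\beta}\nu^\beta/\eps)^{1/(1+\beta)}$. If $\gamma\gtrsim1$, then $\mathcal R\sim v$. If $\gamma\to0$, then $\mathcal R/v\to\infty$.
\end{proposition}

\begin{proof}
Put $k_*=(\eps\nu)^{-1/(2+2\beta)}\ge1$. Then $v^{-2}=Tk_*^d/\nu$ and $\gamma=T\nu k_*^2$. Let $x=\abs\delta/v$. The pairs of Fourier modes $\pm\ell$, $\ell\in\Z^d$, form independent experiments. Corollary \ref{CorNormal} and Lemma \ref{LemGauss}(a), applied to each of them, give
\[
\hs Z^2\sim\sum_{\ell\ne0}\psi_\ell,\qquad-\log\rho\gtrsim\sum_{\ell\ne0}(1\wedge\psi_\ell),\qquad\psi_\ell=\frac{Ts^2\kappa^4}{rm^2(s^2+m^2)} .
\]
Here $s\sim\abs{\delta\,u\cdot\ell}$, $r\sim T^{-1}+\nu\abs\ell^2$, $\kappa\sim\nu\abs\ell^2(k_*/\abs\ell)^{2+2\beta}$ and $m=r+\kappa$. Fix $c\in(0,1]$ with $2c<p-d$. Then
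\[
\hs Z^2\lesssim\frac{x^2}{k_*^d}\sum_{\ell\ne0}\Big(1\wedge\frac{\gamma\abs\ell^2}{k_*^2}\Big)\Big(1\wedge\frac{k_*^p}{\abs\ell^p}\Big)\lesssim(1\wedge\gamma)^cx^2 .
\]
If $\gamma\le1$, then $v^2\le\nu\le\gamma\le\gamma^c$, and the two-point bound gives $\mathcal R\gtrsim\gamma^{-c/2}v$. This proves the second claim.

Let $\gamma\gtrsim1$ and $y=x^2\wedge\gamma k_*^d$. For each $\lambda\ge1$ there are at least of order $(\lambda k_*)^d$ modes with $\abs{u\cdot\ell}\sim\abs\ell\sim\lambda k_*$. They satisfy $m\sim r\sim\nu\abs\ell^2$ and hence $\psi_\ell\gtrsim\lambda^{-p}k_*^{-d}y$. The choice $\lambda=1\vee(yk_*^{-d})^{1/p}$ gives $-\log\rho\gtrsim y\wedge y^{d/p}$. Finally, $\nu\ge k_*^{-2-2\beta}$ implies
\[
x^2\lesssim v^{-2}=\gamma k_*^{d-2}\nu^{-2}\le\gamma k_*^{d+2+4\beta}\lesssim(\gamma k_*^d)^{3+4\beta}.
\]
So $y\gtrsim x^{2/(3+4\beta)}$ for $x\ge1$, and Lemma \ref{LemEst} applies.
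\end{proof}

We do not determine the exact rate in the regime $\gamma\to0$, which occurs only for $\beta>0$.

\appendix

\section{Notation}\label{SecNot}

The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$, and $a\sim b$ means $a\lesssim b\lesssim a$. We use $\Hel^2(\PP_0,\PP_1)=\int(\sqrt{d\PP_0}-\sqrt{d\PP_1})^2$ and the Fourier transform $\int e^{-i\omega h}F(h)\,dh$. The order of selfadjoint operators is written $\preccurlyeq$. Spaces and operators are complexified where needed, which preserves operator and Hilbert--Schmidt norms. Scalar products are linear in the first argument. Operators on $H$ act pointwise on $H$-valued functions, and integrals of operators or forms are taken weakly.

For bounded operators we use the factorisation lemma of \citet{Dou}:
\begin{equation}\label{EqDouglas}
\norm{L'x}\le c\norm{Lx}\text{ for all }x\quad\Longrightarrow\quad L'=\Gamma L\text{ for some }\Gamma\text{ with }\norm\Gamma\le c .
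\end{equation}

A bounded sesquilinear form $F$ on $\D_1\times\D_0$ is written $\ip{Fy}x$. For operators $L_j$ with values in $\D_j$, the product $L_0^*FL_1$ is the form $\ip{FL_1y}{L_0x}$. If $F$ is represented by a Hilbert--Schmidt operator on $H$, then $\hs F$ is the norm of that operator. Otherwise $\hs F=\infty$. Gram--Schmidt orthogonalisation provides orthonormal bases $(x_k)$, $(y_l)$ of $H$ whose spans are dense subspaces of $\D_0$, $\D_1$ in the graph norms. For these bases, $\hs F^2=\sum_{k,l}\abs{\ip{Fy_l}{x_k}}^2$ holds in both cases. Plancherel's identity and Minkowski's inequality for form-valued functions thus hold in $[0,\infty]$.

\section{Remaining proofs}\label{SecProofs}

\subsection{Proof of Proposition \ref{PropLocal}}\label{SecProofLocal}

Recall that $T=1$. Define the forms $U(h)=De^{hA_1}$ and $U(-h)=e^{hA_0^*}D^\dagger$ for $h>0$. For a scalar function $\eta$ with $\abs{\eta(h)}=O(e^{-\tau\abs h})$ put
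\[
\hat U_\eta(\omega)=\int_\R e^{-i\omega h}\eta(h)U(h)\,dh,\qquad[\eta]^2=\int_\R\hs{M_0^*\hat U_\eta(\omega)M_1}^2\,d\omega .
\]
For $\eta(h)=e^{-\tau\abs h}$ we have $\hat U_\eta=DG_1+G_0^*D^\dagger$. With $\sigma=\Lambda^2\hs{\tilde Z}$ we must therefore show $[e^{-\tau\abs\cdot}]\lesssim\sigma$.

\medskip\noindent\emph{Step 1: tapered exponentials.}
Let $\chi_0,\chi_1\in C^1([0,1];\mathbb C)$ vanish at $t=1$, and extend them by zero. We claim
\begin{equation}\label{EqTaper}
[\eta]\lesssim\norm{\chi_0}_{C^1}\norm{\chi_1}_{C^1}\,\sigma\qquad\text{for}\quad\eta(h)=\int\overline{\chi_0(s+h)}\chi_1(s)\,ds .
\end{equation}
For $\omega\in\R$ and $x_j\in H$ put $q_j=(\bar z-A_j^*+K_j)^{-1}x_j$ and $v_j=K_jq_j=M_j^*x_j\in\D_j$. Both have norm at most $\mu\norm{x_j}$. On $[0,1]$ define
\[
p_j(t)=e^{i\omega t}\chi_j(t)v_j,\qquad g_j(t)=e^{i\omega t}\big(\chi_j(t)(x_j-v_j-\tau q_j)-\chi_j'(t)q_j\big).
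\]
Then $-p_j'-A_j^*p_j=K_jg_j$ and $p_j(1)=0$, so $p_j=S_j^*K_jg_j$. It follows that
\[
\ip{K_0(C_1-C_0)K_1g_1}{g_0}=\ip{S_1p_1}{-p_0'-A_0^*p_0}-\ip{-p_1'-A_1^*p_1}{S_0p_0}.
\]
Since $p_j$ is continuous in $\D_j$, we have $(S_jp_j)'=A_jS_jp_j+p_j$ in the classical sense. Integrate by parts. The boundary terms vanish because $S_jp_j(0)=p_j(1)=0$, and the two terms $\ip{p_1}{p_0}$ cancel. What remains is
\begin{align}
\ip{K_0(C_1-C_0)K_1g_1}{g_0}&=\ip{DS_1p_1}{p_0}+\ip{D^\dagger p_1}{S_0p_0}\nonumber\\
&=\int_0^1\!\!\int_0^1\ip{U(t-s)p_1(s)}{p_0(t)}\,ds\,dt=\ip{M_0\hat U_\eta(\omega)M_1^*x_1}{x_0}.\label{EqBlock}
\end{align}

Fix $\omega_0$ and let $\Omega=\omega_0+2\pi\Z$. For a finitely supported family $(x_\omega)_{\omega\in\Omega}$ in $H$, let $g$ and $p$ be the sums of the corresponding functions $g_j$ and $p_j$. Let $L_j$ map the family to $(\Id+K_jC_jK_j)^{1/2}g$. The squared norm of the image is $\norm g^2+\norm p^2$. The functions $e^{i\omega t}$, $\omega\in\Omega$, are orthonormal on $[0,1]$, so $L_j$ extends to $\ell^2(\Omega;H)$ with $\norm{L_j}\lesssim\norm{\chi_j}_{C^1}$. By \eqref{EqBlock}, the diagonal blocks of $L_0^*\tilde ZL_1$ are $M_0\hat U_\eta(\omega)M_1^*$. Hence
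\[
\sum_{\omega\in\Omega}\hs{M_0\hat U_\eta(\omega)M_1^*}^2\lesssim\norm{\chi_0}_{C^1}^2\norm{\chi_1}_{C^1}^2\hs{\tilde Z}^2 .
\]
Integrate over $\omega_0\in[0,2\pi)$. By \eqref{EqSwap}, $M_0^*\hat U_\eta M_1=\Gamma_0^*(M_0\hat U_\eta M_1^*)\Gamma_1$, and \eqref{EqTaper} follows.

\medskip\noindent\emph{Step 2: smooth weights with short support.}
Fix $\chi\in C^\infty(\R)$ that is positive on $(0,1)$ and zero elsewhere. Then $\eta_*(h)=\int\chi(s+h)\chi(s)\,ds$ is smooth, and positive on $(-1,1)$. For smooth $\eta$ supported in $[-\frac12,\frac12]$, Fourier inversion of $\eta/\eta_*$ gives
\[
\eta(h)=\int_\R a(\xi)e^{-i\xi h}\eta_*(h)\,d\xi,\qquad\abs{a(\xi)}\lesssim\norm\eta_{C^4}(1+\abs\xi)^{-4}.
\]
By \eqref{EqTaper} with $\chi_0(t)=\chi_1(t)=e^{i\xi t}\chi(t)$, we have $[e^{-i\xi\cdot}\eta_*]\lesssim(1+\abs\xi)^2\sigma$. Minkowski's inequality gives $[\eta]\lesssim\norm\eta_{C^4}\sigma$.

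If $\eta$ is supported in $[c,c+\frac12]$ with $c\ge0$, then $\hat U_\eta(\omega)=e^{-i\omega c}\hat U_{\eta(\cdot+c)}(\omega)e^{cA_1}$. The last factor commutes with $M_1$, so \eqref{EqGrowth} yields
\begin{equation}\label{EqShift}
[\eta]\lesssim e^{(\tau-1)c}\norm\eta_{C^4}\,\sigma .
\end{equation}
The same holds for support in $[-c-\frac12,-c]$, because $e^{cA_0^*}$ commutes with $M_0^*$.

\medskip\noindent\emph{Step 3: the exponential weight.}
We first remove the kink at zero. Take a real function $\zeta\in C^\infty(\R)$ with $\zeta=1$ on $(-\infty,\frac12]$ and $\zeta=0$ on $[1,\infty)$. Let $\eta_0$ be the function in \eqref{EqTaper} for $\chi_0(t)=\chi_1(t)=\sqrt{2\tau}\,e^{-\tau t}\zeta(t)$, $t\in[0,1]$. Then $[\eta_0]\lesssim\sigma$, and
\[
r(h):=e^{-\tau\abs h}-\eta_0(h)=2\tau\int_{0\vee(-h)}^\infty e^{-\tau(2s+h)}\big(1-\zeta(s+h)\zeta(s)\big)\,ds .
\]
For $\abs h<1/4$ the lower limit can be replaced by $1/4$. So $r$ is smooth on $\R$, and $r(h)=e^{-\tau\abs h}$ for $\abs h\ge1$.

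A smooth partition of unity by translates gives $r=\sum_{k\in\Z}r_k$, with $r_k$ supported in $[\frac{k-1}4,\frac{k+1}4]$ and $\norm{r_k}_{C^4}\lesssim e^{-\tau\abs k/4}$. Step 2, including \eqref{EqShift}, shows $[r_k]\lesssim e^{-\abs k/4}\sigma$. Summing over $k$ completes the proof.\qed

\subsection{Proof of Proposition \ref{PropFlow}}\label{SecProofFlow}

Take $B_j=\Id$ and write $A_j=A_{\theta_j}$. On the Sobolev space $\mathcal H^2(\T^d)$ we have $A_\theta^*=A_{-\theta}$ and $\Re\ip{A_\theta f}f=-\nu\norm{\nabla f}^2$, so $\mu=1$. Put $w=z+\eps^{-1}$ and $R_\theta=(w-A_\theta)^{-1}$. Note that $\eps^{-1}\le\Re w\le2\eps^{-1}$. For all real $\theta$ we have the energy estimates
\begin{equation}\label{EqEnergy}
2\nu\int_0^\infty\norm{\nabla e^{tA_\theta}f}^2dt\le\norm f^2,\qquad2\nu\eps^{-1}\norm{\nabla f}^2\le\norm{(w-A_\theta)^*f}^2 .
\end{equation}
Integration by parts and $\operatorname{div}u=0$ give
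\begin{equation}\label{EqComm}
\abs{\Re\ip{\Delta f}{\partial_uf}}\le\norm{\nabla u}_\infty\norm{\nabla f}^2 .
\end{equation}
Example \ref{ExLambda}(c) thus applies with $\gamma=2\abs\theta\norm{\nabla u}_\infty$. So $\Lambda\lesssim1$ on $\Theta$, and Theorem \ref{ThmMain} gives $\hs Z^2\sim\I$.

\medskip\noindent\emph{Upper bound for $\I$.}
Expand the square of $(w-A_\theta)^*f=(\Re w-\nu\Delta)f+(\theta\partial_u-i\omega)f$. By \eqref{EqComm} and \eqref{EqEnergy} we find $\norm{(\eps^{-1}-\nu\Delta)f}\lesssim\norm{(w-A_\theta)^*f}$ for $\theta\in\Theta$. Hence $M_j^*=\Psi L_j$ with $\Psi=(\Id-\eps\nu\Delta)^{-1}$ and $\norm{L_j}\lesssim1$. Plancherel's theorem gives
\[
\I_{01}\lesssim T\delta^2\int_0^\infty\hs{\Psi\partial_ue^{tA_1}\Psi}^2\,dt .
\]
Let $\Pi_0$ and $\Pi_k$, $k\ge1$, be the spectral projections of $-\eps\nu\Delta$ for $[0,1]$ and $(4^{k-1},4^k]$. Then $\rank\Pi_k\lesssim2^{kd}n$ and $\norm{\Psi\Pi_k}\lesssim4^{-k}$. Put
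\[
a_{kl}=\int_0^\infty\hs{\Pi_k\partial_ue^{tA_1}\Pi_l}^2\,dt .
\]
By \eqref{EqEnergy}, $a_{kl}\lesssim\nu^{-1}\rank\Pi_l$. For $l>k$ we take adjoints and use $\norm{\Pi_lf}^2\le4^{1-l}\eps\nu\norm{\nabla f}^2$. Then \eqref{EqEnergy} gives $a_{kl}\lesssim4^{-l}\eps\hs{\partial_u\Pi_k}^2\lesssim\nu^{-1}\rank\Pi_k$. Altogether
\[
\I_{01}\lesssim\frac{Tn\delta^2}\nu\sum_{k,l\ge0}16^{-k-l}2^{d(k\wedge l)},
\]
and the series converges for $d\le7$. The same bound holds for $\I_{10}$.

\medskip\noindent\emph{Lower bound for $\I$.}
We have $M_1=M_1^*\Gamma_1$, $\norm{N_1}\le2$ and $G_1M_1N_1=\eps^{-1}R_{\theta_1}^2$. Therefore
\begin{equation}\label{EqJ}
\I_{01}\gtrsim T\eps^{-4}\delta^2J(\theta_0),\qquad J(\theta):=\frac1{2\pi}\int_\R\hs{R_\theta\partial_uR_{\theta_1}^2}^2\,d\omega .
\end{equation}
By the resolvent identity and Plancherel's theorem,
\[
\delta^2J(\theta_0)=\int_0^\infty e^{-2t\Re w}\hs{\mathcal K_t}^2\,dt,\qquad\mathcal K_t=\int_0^t\big(e^{tA_1}-e^{sA_0}e^{(t-s)A_1}\big)\,ds .
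\]

Let $(\varphi_a)_{a\in\R}$ be the flow of $u$. Since $u\ne0$, there are $a_0,c_0\in(0,1]$ and a non-empty open set $\mathcal O$ such that
\[
\operatorname{dist}(\varphi_a(y),\varphi_{a'}(y))\ge c_0\abs{a-a'}\qquad\text{for }y\in\mathcal O,\ \abs a,\abs{a'}\le a_0 .
\]
We have $e^{sA_0}e^{(t-s)A_1}f(y)=\E[f(\xi^s_t)]$. Here the diffusion $\xi^s$ starts at $y$, is driven by $\sqrt{2\nu}$ times a Brownian motion, and has drift $\theta_0u$ until time $s$ and $\theta_1u$ afterwards. By Gronwall's lemma there is $L=L(d,u)$ such that
\begin{equation}\label{EqGron}
\PP\big(\operatorname{dist}(\xi^s_t,\varphi_{\theta_1t-\delta s}(y))\le L\sqrt{\nu t_0}\big)\ge\tfrac9{10}
\end{equation}
whenever $0\le s\le t\le t_0$ and $(\abs{\theta_0}\vee\abs{\theta_1})t_0\le a_0$.

Put $\bar\theta=\max_\Theta\abs\theta$, $t_0=c\eps$ and $\delta_*=9Lc_0^{-1}(\nu/t_0)^{1/2}$. Choose $c\in(0,1]$ with $\bar\theta c+9Lc_0^{-1}\sqrt c\le a_0$, so that $(\bar\theta+\delta_*)t_0\le a_0$.

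Suppose first that $\abs\delta\ge\delta_*$, where we allow any $\theta_0$ with $\abs{\theta_0}\le\bar\theta+\delta_*$. Let $y\in\mathcal O$ and $t\in[t_0/2,t_0]$. Let $\mathcal B$ be the closed ball of radius $L\sqrt{\nu t_0}$ around $\varphi_{\theta_1t}(y)$. For $s\ge t/2$ we have $c_0\abs\delta s>2L\sqrt{\nu t_0}$. So \eqref{EqGron} gives $\PP(\xi_t^s\in\mathcal B)\le\frac1{10}$ for these $s$, while $\PP(\xi^0_t\in\mathcal B)\ge\frac9{10}$. The signed measure $\mathcal K_t(y,\cdot)$ therefore gives $\mathcal B$ mass at least $(\frac9{10}-\frac12-\frac1{20})t$.

If $\mathcal K_t$ is Hilbert--Schmidt, this measure has a density in $L^2$ for almost all $y$. By the Cauchy--Schwarz inequality, the squared norm of the density is at least of order $t^2(\nu t_0)^{-d/2}\sim\eps^2n$. Integration over $y\in\mathcal O$ and $t\in[t_0/2,t_0]$ gives
\begin{equation}\label{EqSat}
\delta^2J(\theta_0)\gtrsim\eps^3n\qquad\text{for }\abs\delta\ge\delta_* .
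\end{equation}

Now let $\abs\delta<\delta_*$ and put $\theta_*=\theta_1-\delta_*$. Then $R_{\theta_*}=(\Id+(\theta_*-\theta_0)R_{\theta_*}\partial_u)R_{\theta_0}$. By \eqref{EqEnergy}, $\norm{R_{\theta_*}\partial_u}=\norm{\partial_uR_{\theta_*}^*}\lesssim(\eps/\nu)^{1/2}\sim\delta_*^{-1}$. So the first factor has norm $\lesssim1$, and \eqref{EqSat} for $\theta_*$ yields
\[
J(\theta_0)\gtrsim J(\theta_*)\gtrsim\eps^3n\delta_*^{-2}\sim\eps^4n/\nu .
\]
In both cases \eqref{EqJ} gives $\I\gtrsim Tn(\delta^2\nu^{-1}\wedge\eps^{-1})$.

\medskip\noindent\emph{The operator norm.}
By \eqref{EqSplit} and $\norm{Q_j^{-1/2}S_j}\le1$,
\[
\norm Z\le\sum_j\norm{Q_j^{-1/2}(S_1-S_0)} .
\]
This is at most $4T/\eps$, since $\norm{S_j}\le T$. Because $S_1-S_0=\delta S_0\partial_uS_1=\delta S_1\partial_uS_0$, it is also at most $\abs\delta\norm u_\infty\sum_j\norm{\nabla S_j}$. The energy inequality $\nu\norm{\nabla S_jf}^2\le\norm f\norm{S_jf}$ gives $\norm{\nabla S_j}^2\le T/\nu$. Finally, $S_j$ commutes with the spatial mean. Applying the energy inequality to the mean-free part of $f$ and using Poincar\'e's inequality gives $\norm{\nabla S_j}\le1/\nu$.\qed

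\end{document}
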